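# Integer-Optimality of the Train Scheduling Problem at All Time Increments Is Undecidable

Claude

*Autonomous unpublished manuscript*

This paper studies how integer-optimality of the linear relaxation for train scheduling depends on the time increment. Barah, Seifi, and Ostrowski proved integer-optimality when every departure window is shorter than the corresponding travel time. We allow a window to be as long as the travel time and keep their assumptions on profits and waiting penalties. We then discretize one fixed instance into $p$ periods per time unit, rounding times down. The set of $p$ with an integrality gap can be any set of odd integers decidable in $O(p)$ steps, for example the odd primes. Consequently, no algorithm decides whether a given instance is integer-optimal for every $p$. With windows longer by an arbitrarily small fraction, this remains true after all single-track cuts are added. These results concern exact optimality: we prove that the gap, measured in the units of the instance, tends to zero unless it is positive for all large $p$. Without waiting penalties, the question is decidable.

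*Key words:* Train Scheduling, Time Discretization, Integer-Optimal Polytopes, Undecidability

---

## 1. Introduction

A space-time model of a railway begins with the choice of a time increment. Smaller increments describe operations more faithfully but lead to larger integer programs. It is therefore useful to know, from the railway data alone, whether the linear relaxation will keep an integer optimum as the increment shrinks.

Brännlund et al. (1998) modeled track capacity by packing constraints over discrete periods. Caprara et al. (2002) used clique constraints on a space-time network, and Borndörfer and Schlechte (2007) described the conflict-free uses of each track by an extended formulation. Barah et al. (2019) proved that the relaxation of the basic packing model is integer-optimal when departure windows are shorter than travel times, profits do not increase with time, and waiting is not rewarded. If the real data satisfy their window condition, then so does every sufficiently fine discretization. From this they derived a decomposition whose number of binary variables stays bounded under refinement. In service network design, Boland et al. (2019) measured the cost of discretizing time by computation.

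Simulating computations by linear programs goes back to Dobkin et al. (1979). Průša and Werner (2019) showed that several natural relaxations are as hard as general linear programming. Balaji et al. (2019) proved EXPTIME-completeness for Markov decision processes with a binary-encoded horizon. A recent preprint (arXiv:2612.43040, Appendix G) transfers this to iterated linear programs, using value and flow variables side by side. For unbounded horizons, Siegelmann and Sontag (1995) simulated Turing machines by piecewise linear recurrences, and Fijalkow et al. (2019) proved reachability undecidable for linear systems with nonconvex control sets. We borrow the stack encoding of Siegelmann and Sontag. The idea of fixing all local rules and leaving the size as the only input appears in the tiling results of Gottesman and Irani (2013).

In this paper, we replace the strict inequality in the window condition of Barah et al. by a weak one, which admits one more departure period. We show that a single instance can then carry out any linear-time computation on the number of periods per time unit, and report the answer through its integrality gap. It follows that no algorithmically checkable condition captures all instances that are integer-optimal at every increment. The computation is driven by rounding: two rounded travel times can together lose one period, which couples the dual prices of adjacent periods. We are not aware of an earlier result of this kind for a scheduling relaxation.

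Section 2 defines the model. Section 3 proves the main theorem, Section 3.1 derives undecidability, and Section 3.2 treats stronger relaxations. Section 4 shows that rounding and waiting penalties are both necessary. Section 5 concludes.

## 2. The Basic Model

We use the model of Barah et al. (2019), with data specified before an increment is chosen. Each train has a fixed route, and its passage over one track is a *leg*. A leg has a travel time $\epsilon>0$, a departure window $[\underline T,\overline T]$, and a profit $\rho(t)$ for departing at time $t$. Between consecutive legs there is a required dwell time $D\ge0$, and further waiting costs $\mu$ per unit of time.

All data are rational, and each $\rho$ is continuous and piecewise linear on $\mathbb R$, with finitely many pieces. An instance has *denominator* $M$ if its travel times, dwell times, window ends, and profit breakpoints are multiples of $1/M$.

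At *resolution* $p$, a time unit has $p$ periods. Every travel time, dwell time, or window end $a$ becomes $\lfloor pa\rfloor$ periods. Travel times are also rounded down in the experiments of Barah et al. A *trajectory* of a train assigns to its legs integer departure times $t_i$ within their windows such that

$$w_i=t_{i+1}-t_i-\lfloor p\epsilon_i\rfloor-\lfloor pD_i\rfloor\ \ge 0 .\tag{1}$$

Its value, scaled by $p$ for convenience, is

$$\sum_i p\,\rho_i(t_i/p)-\sum_i\mu_iw_i .\tag{2}$$

A leg departing at $t$ occupies its track in periods $t,\dots,t+\lfloor p\epsilon\rfloor-1$. A *timetable* selects one trajectory per train so that no track is occupied twice in any period.

In the linear relaxation, each train sends one unit of flow through its acyclic space-time network. By flow decomposition, a solution is a probability distribution over trajectories for each train such that

$$\mathbb E[\text{number of trains on the track in period } n]\le 1\quad\text{for every track and every } n.\tag{3}$$

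We consider only instances that have a timetable at resolution $M$. They then have one at every resolution (see the proof of Theorem 3). Let $IP_p$ be the best value of a timetable and $LP_p$ the optimum of the relaxation. The instance is *integer-optimal* at resolution $p$ if $LP_p=IP_p$. Its *gap set* is $\{p: LP_p>IP_p\}$. We write $x_+=\max(x,0)$.

## 3. Polyhedral Study of the Model Across Resolutions

Consider the following conditions, the first two at a given resolution $p$.

**Condition 1** $\lfloor p\overline T\rfloor-\lfloor p\underline T\rfloor<\lfloor p\epsilon\rfloor$ for every leg.

**Condition 1′** $\lfloor p\overline T\rfloor-\lfloor p\underline T\rfloor\le\lfloor p\epsilon\rfloor$ for every leg.

**Condition 2** All profits are nonnegative and nonincreasing, and all waiting penalties are nonnegative.

Theorem 1 of Barah et al. (2019) states that Conditions 1 and 2 imply $LP_p=IP_p$. To describe what happens under Condition 1′, call a set $G$ of positive integers *linear-time* if a multitape Turing machine, given $p$ in unary, decides whether $p\in G$ in $O(p)$ steps.

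**THEOREM 1.** *Let $M\ge2$, and let $G$ be a linear-time set containing no multiple of $M$. There is an instance with denominator $M$ whose gap set is exactly $G$, and which has the following properties.*

- *It satisfies Condition 2, and it satisfies Condition 1′ at every resolution.*
- *All trains run along one line in the same direction.*
- *All times are integers, except for some travel times on four tracks.*

*The instance can be computed from $M$, a machine for $G$, and a linear bound on its running time.*

*Proof of Theorem 1.* We first express "$p\notin G$" by linear inequalities whose description does not depend on $p$. We then build a line on which solutions of these inequalities act as track prices.

A *recurrence system* has finitely many unknown real sequences, one of which is called $e$, and finitely many inequalities $k=1,2,\dots$ of the form

$$\sum_{j\in J_k}s_j\,u_j(t+\beta_j)\ge0\qquad\text{for all integers } t\in[a_kp,\,b_kp].\tag{4}$$

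Here $3\le a_k\le b_k$ are integers, and the $J_k$ are disjoint finite sets of *terms*. Term $j$ consists of a sign $s_j\in\{+1,-1\}$, a shift $\beta_j\in\{-1,0,1\}$, and an unknown sequence $u_j$. Different terms may use the same sequence.

CLAIM 1. *There is a recurrence system with the following properties for every $p\ge1$. If $p\notin G$, it has a solution with $e(3p)=\frac12$ and all values in $[-\frac12,\frac12]$. If $p\in G$, every solution has $e(3p)\le0$.*

*Proof of Claim 1.* Consider a deterministic machine with binary stacks that receives one input bit per step. Number its steps $3p,\dots,N$, where $N=(c+3)p+1$. The input bit is 1 through step $4p$ and 0 afterwards. The machine stores the ones and then simulates the Turing machine for $G$, using two stacks per tape. For a suitable integer constant $c\ge1$, it is in its accepting state after one of these steps if and only if $p\in G$.

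Encode a stack $d_1d_2\cdots d_m$, top first, by $x=\sum_i(2d_i+1)4^{-i}\in[0,1)$. With $\kappa(x)=x_+-(x-1)_+$, the numbers $\kappa(4x)$ and $\kappa(4x-2)$ indicate whether the stack is nonempty and whether its top is 1. Pushing $d$ gives $(x+2d+1)/4$, and popping $d$ gives $4x-2d-1$. Encode the state by indicator bits for the noninitial states.

The conjunction of $m$ bits is the positive part of their sum minus $(m-1)$, and negation is affine. This yields an indicator $\xi$ for each transition rule. If $x'$ is the affine update that a rule prescribes for a stack, then $(x'-4(1-\xi))_+$ equals $x'$ when the rule applies and 0 otherwise. Sums over the rules give the new stacks and the new state.

List all positive parts computed in step $t$, followed by the new configuration, in a vector $v(t)$, in order of evaluation. The run of the machine is then the unique solution of

$$v(t)=\big(Uv(t)+Wv(t-1)+f(t)\big)_+,\qquad v(3p-1)=0.\tag{5}$$

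The matrices $U,W$ are fixed and rational, $U$ is strictly lower triangular, and $f(t)$ depends only on the input bit. The run is bounded independently of $p$. One coordinate, $v_{\rm acc}$, is positive exactly in the accepting state.

Multiplying coordinate $i$ by $\theta^i$, for rational $\theta>0$, preserves the form of (5) and multiplies $U_{ii'}$ by $\theta^{i-i'}$. Choose $\theta$, and then a rational $\gamma\in(0,\frac12]$, so that all absolute row sums of $U^\top$ and $\gamma W^\top$ are at most $\frac18$.

We now describe the run by a primal-dual pair of discounted linear programs. For $3p\le t\le N$, impose the following constraints on $v$, a vector sequence $\lambda$, and a scalar sequence $q$:

$$\begin{aligned}
r(t)&:=v(t)-Uv(t)-Wv(t-1)-f(t)\ge0, & v(t)&\ge0,\\
\nu(t)&:=\mathbf 1-\lambda(t)+U^\top\lambda(t)+\gamma W^\top\lambda(t+1)\ge0, & \lambda(t)&\ge0,\\
q(t-1)&=\mathbf 1^\top v(t)-f(t)^\top\lambda(t)+\gamma q(t).
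\end{aligned}\tag{6}$$

Include in (6) the boundary conditions $v(3p-1)=0$, $\lambda(N+1)=0$, $q(N)=0$, and $q(3p-1)\le0$. The terms in $U$ cancel and those in $W$ telescope in the following sum, so that

$$\sum_{t=3p}^N\gamma^{t-3p}\big(\lambda(t)^\top r(t)+\nu(t)^\top v(t)\big)=q(3p-1).\tag{7}$$

Take any solution of (6). By (7), all products $\lambda_i(t)r_i(t)$ and $\nu_i(t)v_i(t)$ vanish. The largest entry of $\lambda$ satisfies $\lambda_{\max}\le1+\lambda_{\max}/4$, so $\lambda_{\max}\le\frac43$. It follows that $\lambda_i(t)+\nu_i(t)\ge\frac23$. Hence $r_i(t)=0$ or $v_i(t)=0$ for every $i$ and $t$, which gives (5).

Conversely, let $v$ be the run. Define $\lambda$ in decreasing order of $t$, and for each $t$ in decreasing order of $i$. If $r_i(t)=0$, choose $\lambda_i(t)$ so that $\nu_i(t)=0$. Otherwise $v_i(t)=0$, and we set $\lambda_i(t)=0$. By induction, $0\le\lambda\le\frac43$ and $\nu\ge0$. Define $q$ by its recurrence. Then (7) gives $q(3p-1)=0$, so (6) holds. All values are bounded independently of $p$.

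Add the constraints $v_{\rm acc}(t)\le0$ for $3p\le t\le N$. The system is now solvable exactly when $p\notin G$. Choose a rational $\eta>0$, independent of $p$, such that $\eta$ times the solution above lies in $[-\frac12,\frac12]$. Multiply every constant term at time $t$ by $2\eta e(t)$, and require $e(t)=e(t+1)$ for $t\in[3p,(c+3)p]$. The resulting homogeneous system has both claimed properties, since a solution with $e(3p)>0$ can be divided by $2\eta e(3p)$.

It remains to reach the form (4).

- The constraints involving only times $t-1$ and $t$ are imposed on $[3p,4p]$ as written. They are imposed on $[4p,(c+3)p]$ with $t+1$ in place of $t$. The vector $f$ is constant in each case.
- The constraint $\nu(t)\ge0$ is imposed on $[3p,(c+3)p]$.
- After substituting $\lambda(N+1)=0$, the constraint $\nu(N)\ge0$ and the other boundary conditions have one-point ranges $\{3p\}$ or $\{(c+3)p\}$.

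Finally, split equations into two inequalities, clear denominators, and write integer coefficients as repeated terms. $\square$

*The line.* Add to the system of Claim 1 an inequality $k=0$, namely $e(t)+e(t)-1\ge0$ with $a_0=b_0=3$. Treat its constant as a special term $*$, with $s_*=-1$ and $\beta_*=1$. Let $K\ge3$ be the total number of terms, and let $g=3+\max_kb_k\ge6$. Arrange the terms of each unknown sequence in a cycle, and write $j'$ for the successor of $j\neq *$.

Each term $j$ receives two tracks, $(j,+)$ and $(j,-)$. The line has three sections, numbered $-1,0,1$ in the direction of travel, and the tracks of $j$ lie in section $\beta_j$. Section 0 also contains a *reference track*. Two *rounding tracks* separate each pair of consecutive sections.

Every train runs over the whole line, but it meets other trains only on the tracks that it *serves*. Table 1 lists the trains. The *position* $\tau$ of a leg is its departure time minus an origin specified below. Windows and profits are stated in terms of positions.

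**Table 1** The trains.

| Train | Tracks served | Travel time | Window | Preferred set $Z$ | Profit of a served leg |
|---|---|---|---|---|---|
| $A_j$, $j\ne *$ | $(j,-)$, $(j',+)$ | $3g$ | $[-g-2,g]$ | $\{-g-1\}\cup[1,g-1]$ | $\tau_+$ |
| $A_*$ | $(*,+)$ | $3g$ | $[-g-2,g]$ | $\{-g-1\}\cup[3,4]$ | $0$ |
| $B_j$, all $j$ | $(j,+)$, $(j,-)$ | $2g$ | $[0,g]$ | $[0,g]$ | $-\tau$ |
| $C_k$, $k\ge0$ | $(j,s_j)$, $j\in J_k$ | $g$ | $[0,g]$ | $\{0,g\}\cup[a_k,b_k]$ | $\tau$ |
| $C_\emptyset$ | $(j,-s_j)$, all $j$ | $g$ | $[0,g]$ | $\{0,g\}$ | $\tau$ |

Thus every served track has one $B$-train and one $C$-train. It also has one $A$-train, except for $(*,-)$, which has none.

On the reference track, a train at position $t$ earns $-K\min(1,\operatorname{dist}(t,Z))$, and $A_*$ earns $t_+$ in addition. All other legs earn nothing, and all waiting penalties equal $K$. We restore Condition 2 at the end.

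Number the trains $l=1,\dots,|L|$ and the tracks $i=1,2,\dots$ along the line. Let $\epsilon_l$ be the travel time in Table 1, and put $H=10g(|L|+2)$. The origin of train $l$ on track $i$ is

$$o_{l,i}=\begin{cases}iH-\epsilon_l&\text{if } l \text{ is an } A\text{- or } C\text{-train serving } i,\\ iH&\text{if } l \text{ is a } B\text{-train serving } i,\\ iH+10gl&\text{otherwise.}\end{cases}$$

The dwell time after track $i$ is $o_{l,i+1}-o_{l,i}-\epsilon_l>0$. The travel time of each $A$-train is changed to $3g+1/M$ on the first rounding track of each pair, and to $3g-1/M$ on the second. Its dwell times stay the same. Condition 1′ holds at every resolution.

A leg that does not serve its track stays within $[-2g,5g]$ of its origin, while all served legs end by $iH+3g$. Hence only served legs can conflict. On a served track we count time from $iH$. The position of a served leg is then the *arrival* time of an $A$- or $C$-train and the *departure* time of a $B$-train.

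*Ideal trajectories.* Fix $p$ and measure positions in periods. Put $\sigma=0$ if $M\mid p$, and $\sigma=1$ otherwise. Since $\lfloor p/M\rfloor+\lfloor-p/M\rfloor=-\sigma$, an $A$-train that does not wait lowers its position by $\sigma$ at each pair of rounding tracks.

Call a trajectory *ideal* if it never waits and its reference position $t$ lies in $pZ$. An ideal $B$- or $C$-train has position $t$ everywhere. An ideal $A$-train has position

$$t-\beta\sigma\quad\text{in section }\beta .\tag{8}$$

Between the two tracks of a rounding pair, its position temporarily rises by $\lfloor p/M\rfloor\le p-1$. All these positions respect the windows, so every integer $t\in pZ$ has an ideal trajectory. Every other trajectory loses at least $K$ through waiting or through the distance term. A train is *parked* if it is ideal with $t=-(g+1)p$ for an $A$-train, or with $t=0$ for a $B$- or $C$-train.

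*Prices.* For each term $j$, let $\varphi_j:\mathbb Z\to\mathbb R$ vanish outside $[1,gp-1]$. Assume that any two values of $\varphi_j$ differ by at most 1, and that $\varphi_*\ge0$. On track $(j,\pm)$ put

$$h(\tau)=\tau_+\pm\varphi_j(\tau)\qquad(\tau\le gp),$$

and give each period $n\in[0,gp-1]$ the price $h(n+1)-h(n)\ge0$. These prices sum to $gp$. An $A$- or $C$-leg at position $\tau$ occupies periods of total price $h(\tau)$, and a $B$-leg occupies periods of total price $gp-h(\tau)$. Therefore (3) implies

$$\mathbb E\,h(\tau_A)+\mathbb E\,h(\tau_C)-\mathbb E\,h(\tau_B)\le0,\tag{9}$$

where the first term is absent on $(*,-)$.

Define the *reduced value* of a trajectory from its value by subtracting $h(\tau)$ for each served $A$- or $C$-leg and adding $h(\tau)$ for each served $B$-leg. By (9), the value of any solution is at most the sum of the expected reduced values.

Apart from the waiting and distance terms, the reduced value of a train other than $A_*$ is a sum of at most $K$ numbers $\pm\varphi_j(\tau)$. For $A_*$ it is $t_+-\tau_+-\varphi_*(\tau)\le1$, because $\tau\ge t-\sigma$. So every trajectory that is not ideal has reduced value at most 0. For ideal trajectories, the reduced values are

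$$\begin{aligned}
B_j,\ C_\emptyset&:\quad 0,\\
A_j&:\quad\varphi_j(t-\beta_j\sigma)-\varphi_{j'}(t-\beta_{j'}\sigma),\\
C_k&:\quad-\textstyle\sum_{j\in J_k}s_j\varphi_j(t),\\
A_*&:\quad 0\text{ if parked, and }\sigma-\varphi_*(t-\sigma)\text{ otherwise.}
\end{aligned}\tag{10}$$

CLAIM 2. *$IP_p=0$ for every $p$.*

*Proof of Claim 2.* Parking all trains gives a timetable of value 0. For the upper bound, take all $\varphi_j=0$. A positive reduced value requires $A_*$ to be ideal and not parked. It then occupies periods $-1$ and $0$ of track $(*,+)$. But $C_\emptyset$ occupies one of these periods in every position, so this cannot happen in a timetable. $\square$

CLAIM 3. *If $p\notin G$, then $LP_p=0$.*

*Proof of Claim 3.* It suffices to make every entry of (10) nonpositive. If $\sigma=0$, take all $\varphi_j=0$.

If $\sigma=1$, take the bounded solution of Claim 1 and set it to zero outside $[2p,(g-2)p]$. This does not affect (4). Put $\varphi_j(\tau)=u_j(\tau+\beta_j)$ for $j\ne *$, and let $\varphi_*$ be the indicator of $[3p-1,4p]$. These functions meet the assumptions above.

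The entry for $A_j$ is $u_j(t)-u_{j'}(t)=0$, since both terms use the same sequence. The entry for $A_*$ is 0. The entry for $C_k$ is 0 at $t\in\{0,gp\}$. On $[a_kp,b_kp]$ it is nonpositive by (4) if $k\ge1$, and it equals $1-2e(3p)=0$ if $k=0$. $\square$

CLAIM 4. *If $p\in G$, then $LP_p>0$.*

*Proof of Claim 4.* Here $\sigma=1$. By Claim 1 and Farkas' lemma, $-2e(3p)$ is a nonnegative combination of the left sides of (4), with multipliers $y_k(t)$. Put $y_0(3p)=1$, extend all multipliers by zero outside their ranges, and write $y^j=y_k$ for $j\in J_k$.

Fix an unknown sequence and number its terms $1,\dots,m$ in cyclic order. Comparing the coefficients of its value at time $t$ gives $\sum_{i=1}^m s_iy^i(t-\beta_i)=0$. Define

$$\alpha_j(t)=\sum_{i=1}^m y^i(t-\beta_i)+\sum_{i=1}^j s_iy^i(t-\beta_i)\ \ge0 .$$

Then $\alpha_0=\alpha_m$, each $\alpha_j$ is supported in $[3p-1,(g-3)p+1]$, and

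$$\alpha_j(\tau+\beta_j)-\alpha_{j-1}(\tau+\beta_j)=s_jy^j(\tau).\tag{11}$$

Assign mass $\alpha_j(t)$ to the ideal trajectory of $A_j$ at $t$, and mass $y_k(t)$ to that of $C_k$ at $t$. Assign mass 1 to that of $A_*$ at $3p+1$.

By (8) and (11), the total mass arriving at time $\tau$ is the same on $(j,+)$ and $(j,-)$. This also holds for $j=*$, where mass 1 arrives at time $3p$ on each track. All these arrival times lie in $[1,gp-1]$. Assign the common mass to the ideal trajectory of $B_j$ at $\tau$.

Multiply all masses by a factor $\zeta>0$ so small that no train has received more than $\frac12$. Give every $B$- and $C$-train an additional mass $\frac12$ on its ideal trajectory at $gp$, and park the remaining mass of every train.

We check (3) on a served track.

- Before period $-gp$ only the $A$-train can be present, and from period $gp$ on only the $B$-train.
- In periods $-gp,\dots,-1$, the $A$- and $C$-trains contribute at most $\frac12$ each, and the $B$-train is absent.
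- For $0\le n<gp$, the mass of $A$ and $C$ arriving after time $n$ equals the mass of $B$ departing after time $n$. The load in period $n$ is therefore exactly 1.

Arrivals and departures match at every positive time. Hence the profits would cancel if $A_*$ earned the positive part of its arrival time. On its unparked trajectory it earns $3p+1$ rather than $3p$. The solution therefore has value $\zeta>0$. $\square$

*Restoring Condition 2.* Append one more track, which no train serves. Fix each train's position on it at the right end of its usual window, with no profit and no preceding waiting penalty. Every trajectory extends uniquely.

For any leg, its position plus all later waiting is now the same for all trajectories of the train. Subtract $(K+1)\tau$ from the profit of the leg, and add $K+1$ to every later waiting penalty. This changes all values of the train by the same amount. After doing so for every leg, all profits are nonincreasing, since their slopes were at most $K+1$. Add constants to make them nonnegative on their windows, and extend them by constants outside. None of this changes $LP_p-IP_p$, so the gap set is $G$. Every step of the construction is effective. $\square$

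### 3.1. Undecidability of Integer-Optimality

Take $M=2$ and let the time unit be a minute. The odd primes form a linear-time set, by conversion to binary and trial division. Hence there is an instance, with all times in whole or half minutes, that has a gap exactly when the number of periods per minute is an odd prime. Other choices of $G$ give lower bounds.

**COROLLARY 1.** *Consider instances on a line, with denominator 2, that satisfy Condition 2 and satisfy Condition 1′ at every resolution.*

*(a) The instances that are integer-optimal at every resolution do not form a recursively enumerable set. In particular, this property is undecidable. The same holds for integer-optimality at all sufficiently large resolutions.*

*(b) There is one such instance for which no multitape Turing machine, given $p$ in binary, decides integer-optimality at resolution $p$ in $O(p^{c})$ steps for any constant $c<1$.*

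*Proof of Corollary 1.* For (a), given a Turing machine, let $G$ be the set of odd $p$ such that the machine halts on empty input within $p$ steps. This is a linear-time set with a computable time bound. The instance of Theorem 1 never has a gap if the machine runs forever. Otherwise, it has a gap at every large odd resolution. The machines that run forever are not recursively enumerable.

For (b), the time hierarchy theorem (Hennie and Stearns 1966) provides a binary language decidable in $O(2^m)$ steps on words of length $m$, but not in $O(2^m/m^2)$ steps. Let $G$ consist of the integers with binary expansion $1x1$, where $x$ is in the language. Such an integer is odd and of order $2^m$, so $G$ is linear-time. Apply Theorem 1. A test running in $O(p^c)$ steps would decide the language in $O(2^m/m^2)$ steps. $\square$

Part (a) limits every possible improvement of Condition 1. Any sufficient condition for integer-optimality at all fine increments that an algorithm can check, even with the help of a certificate, misses some instances with this property. Some of the missed instances violate Condition 1 by only one period.

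### 3.2. Extensions to the Model

*Single-Track Cuts:*

The fractional solution in Claim 4 exploits the weakness of (3) on individual tracks, so one might hope that clique inequalities remove the phenomenon. Call an inequality a *single-track cut* if it involves only the departure variables of one track and holds for all conflict-free choices of departure times on that track. With slightly longer windows, no such cuts help.

**THEOREM 2.** *For every rational $\delta>0$, Theorem 1 holds with Condition 1′ replaced by $\overline T-\underline T\le(1+\delta)\epsilon$ for every leg, and with the additional conclusion that the gap set remains $G$ after any single-track cuts are added.*

*Proof of Theorem 2.* Choose an integer $\Gamma\ge\max(3g,3g/\delta)$ and modify the construction as follows.

- Delete $C_\emptyset$.
- Give $C_k$ travel time $\Gamma$, window $[0,\Gamma+3g]$, and preferred set $[a_k,b_k]\cup\{\Gamma+3g\}$. It is now parked at $\Gamma+3g$, behind the $B$-train. A served leg earns the length of the part of $[0,g]$ that it occupies.
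- Give the $A$-trains travel time $3\Gamma$, perturbed as before, and window $[-\Gamma-2,g]$. Their parked point becomes $-\Gamma-1$.
- Use $10\Gamma$ in place of $10g$ to space the origins.
- Make the two $e$-terms of inequality 0 consecutive in their cycle, and call them $j$ and $j'$.

The windows satisfy the stated bound. Extend $h$ by $h(\tau)=gp$ for $\tau>gp$. A $C$-leg now occupies periods of total price $h(\tau)-h(\tau-\Gamma p)$, and we subtract this amount in its reduced value. It differs from the leg's profit by at most 1, and (10) is unchanged. Thus the proof of Claim 3 applies.

For Claim 2, parking all trains again gives value 0. With all $\varphi=0$, the value of a timetable equals the sum of its reduced values minus the number of unoccupied priced periods. A positive value therefore requires that all trains be ideal, that $A_*$ not be parked, and that every priced period be occupied.

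Suppose this happens, and consider period 0. Train $A_*$ occupies it on $(*,+)$, so $B_*$ leaves it free on both of its tracks. Then $C_0$ must occupy it on $(*,-)$, and so also on $(j,+)$ and $(j',+)$. Hence $B_j$ leaves it free on $(j,-)$, where $A_j$ must occupy it. Both terms lie in section 0, so $A_j$ also occupies period 0 on $(j',+)$. This conflicts with $C_0$, and therefore $IP_p=0$.

For Claim 4, use the same scaled masses, omit the additional masses at $gp$, and park everything else. On each served track, the solution is a mixture of conflict-free choices of three kinds:

- the $A$-train arrives as the $B$-train departs, and any $C$-train is parked;
- the $C$-train arrives as the $B$-train departs, and any $A$-train is parked;
- all trains serving the track are parked.

Legs that do not serve their track conflict with nothing. The solution therefore satisfies (3) and every single-track cut, and its value is still $\zeta>0$. Condition 2 is restored as before. $\square$

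The proof of Corollary 1 applies to these instances and relaxations as well.

*Restricted Waiting:*

Inequality (1) lets a train wait before its next window opens, as do the flow equations of Barah et al. Their description of the network includes waiting arcs only inside the window. Theorems 1 and 2 survive this restriction if some one-leg trains are added.

Our solutions wait only before the last leg. Give that leg the train's usual window, and add a train with fixed times that occupies the last track from the start of this window to its end. By (3), the departure is again forced to the right end. The upper bounds are unaffected, because the restriction only removes trajectories.

## 4. Limits of the Construction

Theorem 1 excludes the multiples of $M$, uses waiting penalties, and produces small gaps. Indeed, let $\Delta_p=(LP_p-IP_p)/p$ be the gap in the units of the instance. Taking all $\varphi_j=0$ in (10) gives $\Delta_p\le1/p$. Two standard devices, randomized rounding to a grid and shifting departures left, explain these three features.

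**THEOREM 3.** *For an instance with denominator $M$, we have $\Delta_p=\Delta_M$ whenever $M\mid p$, and $\Delta_p\to\Delta_M$ as $p\to\infty$. Hence either the gap set contains all large $p$, or it contains no multiple of $M$ and $\Delta_p\to0$.*

*Proof of Theorem 3.* We compare $LP_p/p$ with $LP_M/M$, and likewise for $IP$. Times and values are measured in the units of the instance.

Take a solution at resolution $M$, and move each departure time $t$ to period $\lfloor pt\rfloor$. The windows and (1) are respected, since $\lfloor x\rfloor+\lfloor y\rfloor\le\lfloor x+y\rfloor$. A leg that now occupies period $n$ previously occupied the instants just before $(n+1)/p$, so (3) holds. Timetables map to timetables. The value changes by $O(1/p)$, and not at all if $M\mid p$.

Conversely, take a solution at resolution $p\ge M$. Draw $\theta$ uniformly from $[0,1)$ and replace every departure time $t$ by $\lfloor Mt+\theta\rfloor/M$. This preserves the expectation of every continuous function that is linear between multiples of $1/M$. The expected value therefore changes only through the rounding of the data, by $O(1/p)$.

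Before this replacement, each window or precedence constraint holds for the exact data up to an error of $2/p$. Afterwards, it fails with probability $O(1/p)$. A rounded leg occupies a given period of resolution $M$ with probability equal to the fraction of that period covered by $[t,t+\epsilon)$. Thus (3) holds up to $O(1/p)$. If the solution is a timetable, the order of two legs on a track is another precedence constraint, so the result is a timetable with probability $1-O(1/p)$.

All these errors vanish when $M\mid p$, which proves the equality. For general $p$, we obtain $IP_p/p\le IP_M/M+O(1/p)$. The rounded fractional solutions are distributions on a fixed finite set, and each of their limit points is feasible at resolution $M$. Hence $\limsup LP_p/p\le LP_M/M$, which completes the proof. $\square$

Theorems 1 and 3 together give a characterization. For $M\ge2$, a linear-time set with infinite complement is the gap set of an instance with denominator $M$ if and only if it contains no multiple of $M$. Some time bound is unavoidable: for a fixed instance, both $LP_p$ and $IP_p$ can be computed in time polynomial in $p$.

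**THEOREM 4.** *If an instance with denominator $M$ satisfies Condition 2 and has no waiting penalties, then beyond a computable threshold, membership of $p$ in its gap set depends only on $p \bmod M$. For such instances, integer-optimality at every resolution is decidable.*

*Proof of Theorem 4.* Let $p\ge2M$. Call a period an *event* if it is a rounded earliest departure time plus a sum of rounded travel and dwell times, with repetitions allowed. Move every departure time $t$ to the latest event $F(t)\le t$. Windows are respected, and the value does not decrease.

For a rounded duration $d$, or a sum of such durations, $t'\ge t+d$ implies $F(t')\ge F(t)+d$. So (1) is preserved, and disjoint occupation intervals remain disjoint. Intervals that share a period after the move therefore intersected pairwise before it. Being intervals, they shared a period before it. Thus (3) is preserved, and both problems may be restricted to departures at events.

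Every positive rounded duration is at least $p/(2M)$. The events within the horizon therefore come from a finite list of formal sums that is independent of $p$. For $p=Mn+r$ with $r$ fixed, each of these sums is affine in $n$, as are the rounded window ends and the scaled breakpoints.

Beyond a computable threshold, all relevant comparisons between these affine functions are constant. It suffices to impose (3) at events, so the restricted relaxation in trajectory variables is then a fixed polytope. Its objective is affine in $n$. Beyond another computable threshold, its set of optimal vertices is constant, and so is the answer to whether one of them is integer. The finitely many smaller resolutions can be checked directly. $\square$

## 5. Conclusion

Under Condition 2, departure windows shorter than travel times guarantee integer-optimality at every sufficiently fine time increment. We have shown that once windows may equal travel times, no algorithm can recognize the instances with this property. With marginally longer windows, single-track cuts do not change that conclusion. The phenomenon requires both rounded times and waiting penalties.

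The gaps involved vanish under refinement, so our results limit exact structural theorems rather than computation to a fixed tolerance. Our instances also use piecewise linear profits. Whether the same behavior occurs with linear profits remains open.
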